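# Learning Lexicographic Orders One Coordinate at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the oracle model of learning the importance order of $n$ criteria when consecutive queries may differ in at most $k$ coordinates. For $k\ge2$, merging learns the order with $(1+o(1))\log_2 n!$ queries. We show that for $k=1$ the information bound is out of reach. There is an absolute constant $\delta>0$ such that, for all large $n$, every algorithm that always finds the order needs at least $(1+\delta)\log_2 n!$ queries on average, even if it is randomized. The proof does not give a numerical value of $\delta$. We also give an algorithm for $k=1$ with $n\log_\varphi n+O(n)\approx1.44\,n\log_2 n$ queries, where $\varphi$ is the golden ratio.

**Keywords:** Multiple criteria analysis, Learning, Lexicographic decision, Query complexity, Lower bounds

## 1 Introduction

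A lexicographic decision maker ranks the criteria, and judges a proposed change by the most important criterion that it affects (see Fishburn 1974). To learn the ranking we can propose changes and record the verdicts. The gentlest form of such a dialogue keeps one proposal on the table and edits a single criterion between two verdicts. We ask whether this form of questioning loses efficiency.

Dombi, Imreh and Vincze (2007) showed that an unrestricted learner needs only $n\log_2 n+O(n)$ queries. They also introduced sequences in which consecutive examples differ in one coordinate, but as a restriction on an adversary. We put this restriction on the learner. Later work includes prediction by voting (Yaman *et al.* 2008), elicitation of conditional lexicographic preferences (Booth *et al.* 2010), and sorting under the constraints that such examples define (Berendsohn 2025). Wang (2026) charges for movement between comparisons in a different, geometric model. We know of no earlier lower bound for our problem beyond counting. The immediate upper bound, from merge sort, is $2n\log_2 n+O(n)$.

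We use the following model. An exchange value (EV) vector is an element $v$ of $\{-1,0,+1\}^n$. Its *support* is the set of criteria with nonzero coordinates, and its *leader* is the most important criterion in the support. The oracle answers with the coordinate of the leader, and with $0$ if $v=0$. An algorithm is *weakly $k$-distance restricted* if consecutive queries differ in at most $k$ coordinates. Let $Q_k(n)$ be the least worst-case number of queries with which such an algorithm determines the order. Logarithms are binary unless a base is shown.

For example, suppose that $(+1,-1,0)$ is answered by $+1$. If the answer to $(+1,-1,-1)$ is $-1$, then the third criterion is the most important. At this point the answer to every neighbouring vector is already known, so the next query must be wasted.

Such waste can be made rare by adding many criteria in succession and then removing many in succession. Our main result is that it cannot be made rare while keeping the other answers balanced. For large $n$,

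$$(1+\delta)\log n!\le Q_1(n)\le n\log_\varphi n+O(n),\qquad Q_2(n)=(1+o(1))\log n!.$$

Section 2 gives the algorithms, and Section 3 proves the lower bound. The use of convex bodies to study comparisons follows Stanley (1986) and Kahn and Linial (1991). Revealing a sparse random set of extra observations is borrowed from the pinning method (Montanari 2008). We also use the familiar log-determinant potential.

## 2 Merging algorithms

Merging can proceed from either end of two sorted lists. We can therefore perform one merge while filling the support and another while emptying it. The following algorithm starts and ends at the zero vector, and each change of a coordinate is a query.

**Three-way merging algorithm**

*Input:* sorted lists $L_1,L_2,L_3$.

1. Put $+1$ on the last element of $L_1$ and $-1$ on the last element of $L_2$. The answer shows which of the two foremost marked elements is less important. Put that element at the front of a list $L$, mark its predecessor with the same sign, and repeat. When one list is exhausted, mark the rest of the other and complete $L$.
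2. Change the coordinates of $L_2$ to $+1$. Put $-1$ on the elements of $L_3$.
3. The answer shows whether the leader is the first remaining element of $L$ or of $L_3$. Output the leader, set its coordinate to $0$, and repeat.

**Example:** Let the order be $1,2,3,4,5$, with $L_1=(1,4)$, $L_2=(3)$ and $L_3=(2,5)$. Marking $4,3,1$ gives $L=(1,3,4)$. We change the sign of $3$, mark $2$ and $5$, and remove the five criteria in order. This takes 11 queries.

**Theorem 1** *We have $Q_2(n)\le n\lceil\log n\rceil$ and $Q_1(n)\le n\log_\varphi n+O(n)$.*

**Proof:** In an ordinary merge, replacing a compared element by its successor changes two coordinates. Including the return to zero, a merge costs at most the total length of its lists. This gives the first bound.

Three-way merging moves each element of $L_1\cup L_3$ twice and each element of $L_2$ three times. The Fibonacci numbers satisfy $F_m=F_{m-2}+F_{m-3}+F_{m-2}$. If $2\le n\le F_m$, split the criteria into three parts of at most these sizes, sort them recursively, and merge. By induction each criterion is moved at most $m$ times, and we can take $m=\log_\varphi n+O(1)$. ∎

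## 3 Lower bound

**Theorem 2** *There is a constant $\delta>0$ such that the following holds for all large $n$. Every weakly 1-distance restricted algorithm that always determines the order, deterministic or randomized, uses at least $(1+\delta)\log n!$ queries in expectation on a uniformly random order.*

We deduce this from a statement about entropy.

**Proposition 1** *Let $T=\lceil\log n!\rceil$. There is $\delta_0>0$ such that, for all large $n$ and every deterministic weakly 1-distance restricted algorithm starting from $v_0=0$, the first $T$ answers on a uniformly random order have entropy at most $(1-\delta_0)T$.*

**Proof of Theorem 2:** Fix the random choices of the algorithm. At the cost of $n$ extra queries we may start from zero. Let $Q$ be the resulting number of queries, and pad short executions by repeating a vector.

Each query has at most two possible answers. Thus the entropy of the order given the first $T$ answers is at most $E(Q-T)_+$, and so $E(Q-T)_+\ge\delta_0T-1$. Counting leaves gives $P(Q\le T-i)\le2^{1-i}$, whence $E(T-Q)_+\le2$. Therefore $EQ\ge(1+\delta_0)T-3$. Since $n=o(T)$, the theorem follows. ∎

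The rest of the section proves Proposition 1. Suppose that it is false. Then along a sequence $n\to\infty$ there are algorithms whose answers $a_1,\dots,a_T$ have entropy $(1-o(1))T$.

The idea is as follows. Added criteria that become leaders form a stack, and the other added criteria fall between its members. Balanced answers during removal force many criteria to fall deep into the stack. Balanced answers during addition make this impossible.

### 3.1 Steps and blocks

Generate the order from a uniform point $X\in[0,1]^n$, a smaller coordinate meaning greater importance. Step $t$ passes from $v_{t-1}$ to $v_t$. It is an *addition* to the support, a *removal*, a *flip* of a sign, or a repetition. A criterion that is removed and added again is treated as a new item.

A random set of steps is *negligible* if its expected size is $o(T)$. "Almost every" allows a negligible set of exceptions. The *frequency* of a set is the limit of its expected size divided by $T$, taken along a fixed nonprincipal ultrafilter. All parameters stay fixed as $n\to\infty$ unless stated otherwise, and $c,C$ denote positive absolute constants.

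We use two facts without comment. The steps within a bounded distance of a negligible set are negligible. Also, if an event holds for almost every $t$, then its conditional probability at step $t$ is $1-o(1)$ for almost every $t$, by Markov's inequality.

Each answer is determined by the past and by the bit that tells whether the answer has changed. The chain rule and Pinsker's inequality therefore give:

**(F)** For every fixed $h$ and almost every $t$, the change bits of steps $t,\dots,t+h-1$, given the past, are within $o(1)$ of uniform.

A step is *idle* if its answer follows from the earlier answers. By (F), idle steps are negligible. An addition that is not idle uses the sign opposite to the current answer. A flip or removal that is not idle moves a criterion that could be the leader, so its sign is the current answer.

An addition that changes the answer is a *win*, and the added criterion is a *winner*. It precedes everything already in the support. Thus the winners in the support form a stack, with the newest and most important on top. When a step is under discussion, $w_0,w_1,\dots$ denotes the stack before that step, from the top down. While a winner is in the support, flipping or removing anything added before it is idle.

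A *break* is an idle step, or an addition before which there has been no win since the last idle step. A *block* is a maximal interval without breaks.

**Lemma 1** *Breaks are negligible. A block consists either of additions, each of which compares a criterion with the known leader $w_0$, or of flips and removals. Additions have frequency at least $1/4$.*

**Proof:** After a win that is not idle, the leader is known, and the second criterion of the support is known to have the opposite sign. Both facts persist under further additions that are not idle. Every flip or removal is then idle. This proves the description of the blocks.

There is at most one winning break between consecutive idle steps. By (F), almost every addition wins with probability $1/2+o(1)$, so all breaks are negligible.

A flip that changes the answer identifies the leader. It must be followed by the removal of that leader or by a break. By (F), flips therefore have at most twice the frequency of removals. The numbers of additions and removals differ by at most $n$, and the last assertion follows. ∎

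### 3.2 A convex approximation

We use the following facts on log-concave measures (Borell 1974; Latała 1999). If $X$ is uniform on a convex body and $g\ne0$ is affine, then

$$P(|g|\le u\,E|g|)\le Cu\quad(u>0),\qquad Eg^2\le C(E|g|)^2.\tag{1}$$

For another affine function $g'$, compare both $|g|$ and $|g'|$ with $(E|g|\,E|g'|)^{1/2}$. Then (1) and Markov's inequality give

$$P(|g|\le|g'|)\le C\,(E|g'|/E|g|)^{1/2}.\tag{2}$$

The points consistent with the answers need not form a convex set. We therefore approximate their distribution, using extra observations which serve only the analysis and do not affect the algorithm. Parameters $h\to\infty$ and $\beta\to0$ will be chosen below. At each step $t$, independently with probability $\beta$, we observe the signs $Z_t$ of certain affine functions of $X$. The definitions are recursive.

Let $K_t$ consist of the points of the cube that satisfy two conditions:

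- They agree with all extra observations before step $t$.
- For each $s<t$, they give the correct leader of $v_s$ whenever this leader is determined by the first $\min(s+1,t-1)$ answers.

The sets $K_t$ are convex and decreasing. Let $U_t$ be the part of $K_t$ on which $v_{t-1}$ has the answer $a_{t-1}$. Let $\mu_t$ be the uniform measure on $U_t$, and write $\mu_t[g]$ for the mean of $g$. At an addition inside a block the leader is known, so $U_t=K_t$ is convex.

If step $t$ adds $y$ inside a block, put $\sigma_t=\mu_t[|X_y-X_{w_0}|]$. If it removes $y$, let $\sigma_t$ be the mean of $|X_y-X_{w_0}|$ over the part of $K_t$ where $y$ is the leader of $v_{t-1}$. In other or undefined cases put $\sigma_t=0$. The vector $Z_t$ records the signs of all functions

$$X_x-X_y-\rho(X_z-X_w),\qquad X_x-X_y-\rho\sigma_t.$$

Here $\rho=0$ or $\rho=\pm2^i$ with $|i|\le h$. The criteria range over the top $h$ winners and all criteria that the algorithm might move in the next $h$ steps. The number $J$ of possible values of $(a_t,Z_t)$ is bounded in terms of $h$.

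Write $P_t,E_t$ for conditioning on all answers and extra observations before step $t$.

**Lemma 2** *We can choose $h\to\infty$ and $\beta\to0$ so that (F) holds for $P_t$, and so that for almost every $t$ the laws of $(a_t,Z_t)$ under $P_t$ and $\mu_t$ have total variation distance $o(1)$.*

**Proof:** If step $t$ is not a break, then $U_{t+1}\subseteq U_t$. Indeed, for an addition, or for a flip or removal that changes the answer, the leader of $v_{t-1}$ is determined. In these cases even $K_{t+1}\subseteq U_t$. For a flip or removal that leaves the answer unchanged, the new answer implies the old one.

For each break, discard the interval ending at that break and starting at the last earlier step that changed the answer and was not a break. If there is no such step, start at step 1. If $[p,r]$ is a maximal discarded interval, then $U_{r+1}\subseteq K_{p+1}\subseteq U_p$.

The discarded set depends only on the answers, and it is negligible by (F) and Lemma 1. Choose $\beta\to0$ so that its expected size is at most $\beta^2T$. Let $h\to\infty$ so slowly that $\log J\le\beta^{-1/2}$. The extra observations then carry at most $\beta T\log J=o(T)$ bits about $X$, so (F) remains true for $P_t$.

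Let $\omega_t$ be the observation at step $t$, which is $a_t$ or $(a_t,Z_t)$. Let $p_t$ and $m_t$ be its laws under $P_t$ and $\mu_t$, given whether an extra observation is made. The set $U_{T+1}$ contains all points that would have produced the same observations. The inclusions above therefore give

$$\prod_t p_t(\omega_t)\le\operatorname{vol}U_{T+1}\le\prod_{t\text{ not discarded}}m_t(\omega_t).$$

Let $m_t'$ be the mixture of $m_t$, with weight $1-\beta^2$, and the uniform law on the possible observations. Taking logarithms and expectations, we obtain

$$\sum_t E\,\mathrm{KL}(p_t\|m_t')\le2\beta^2T+\beta^2T\log(J/\beta^2)=o(\beta T),$$

where KL is relative entropy. All terms are nonnegative, and the extra observation is made independently with probability $\beta$. Hence the relative entropies for the pairs $(a_t,Z_t)$ have expected sum $o(T)$. Pinsker's inequality completes the proof. ∎

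### 3.3 Removals force criteria into the stack

Consider a block of flips and removals. The *sign* of a step is the answer before it, with one exception: a removal immediately after an answer-changing flip of the block has the sign of that flip. A removal is *closing* if its answer differs from its sign. A closing removal always removes the leader. Cut the block into *runs* after each closing removal. All steps of a run have the same sign.

**Lemma 3** *Fix $r$. Almost every winner and the $r$ winners directly beneath it are added in one block. They are removed in $r+1$ consecutive runs of one block, and each of these runs removes exactly one winner.*

**Proof:** A winner is *opened* when it is first flipped or removed. Inside a block only the top winner can be flipped or removed.

Call a winner $w$ *linked* if the preceding winner $w'$ was added in the same block and is not opened while $w$ is in the support. Each break spoils boundedly many winners, so almost every winner is linked. Note that $w$ and $w'$ were added with opposite signs.

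A winner opened in a run has the sign of that run. If it is linked, no further winner can be opened in that run, because the next top winner has the wrong sign.

By (F), half of the additions are wins and half of the removals are closing, up to $o(T)$ in expectation. All but at most $n$ winners are opened. Thus the expected numbers of openings and runs differ by $o(T)$. Together with the previous paragraph, this shows that almost every run contains exactly one opening.

The opening almost always occurs no later than the first removal of the run. Otherwise, by (F), that removal would close the run without an opening with probability $1/2+o(1)$.

Now take two consecutive runs with these properties, the first of which opens a linked winner $w$. The second opens another winner no later than its first removal. So $w$ was removed in the first run, and the second opens $w'$. Iterating $r+1$ times proves the lemma. ∎

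For an addition $t$, let $N_r(t)$ count the losing additions between the addition of $w_r$ and step $t$. If $t$ is a win, a *guest of $(t,r)$* is a non-winner with three properties:

- It is added after step $t$.
- It lies between $w_0$ and $w_r$ in the importance order.
- It leaves by a closing removal while the top winner is one of $w_1,\dots,w_r$.

**Lemma 4** *For every $\Gamma>0$ there is $c_0>0$ such that the following holds for every large fixed $r$. For almost every win $t$ with $N_r(t)\le r+\Gamma\sqrt r$, the pair $(t,r)$ has at least $\sqrt r/4$ guests with $P_{t+1}$-probability at least $c_0$.*

**Proof:** Let $\tau$ be the first closing removal at or after the removal of the winner added at $t$. This is a stopping time. By Lemma 3, outside a negligible set, the map $t\mapsto\tau$ is injective and the next $r$ runs remove $w_0,\dots,w_{r-1}$.

By (F), the subsequent removals close their runs according to asymptotically independent fair bits. The numbers of removals in these runs are therefore asymptotically independent geometric variables of mean 2. By the central limit theorem, with probability at least $2c_0$, the first run has just one removal and the $r$ runs together have at least $2r+(\Gamma+1)\sqrt r$ removals.

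Exactly $r$ of these remove winners. Every other removed criterion was added after $w_r$, since otherwise its removal would be idle. Thus at least $\sqrt r$ of them were added after $t$. Among the first $\lceil\sqrt r\rceil$ such removals at least a quarter are closing, except with a probability that tends to zero as $r\to\infty$.

A criterion removed by one of these closing removals is the leader, so it precedes $w_r$. It follows $w_0$, because it was in the support when $w_0$ left by a closing removal. It is therefore a guest. ∎

### 3.4 Two geometric estimates

The first estimate says that few later additions can land in an interval shielded by a long jump of the leader.

**Lemma 5** *Let $X$ be uniform on a convex body on which $X_{z_0}<X_w<X_{w'}$. Finitely many criteria $y_0,y_1,\dots$ are chosen adaptively. Each $y_i$ is compared with $z_i$, and $z_{i+1}$ is the more important of the two. Suppose that both outcomes always have conditional probability at least $1/3$, and that*

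$$E(X_{w'}-X_w)\le2^\kappa E(X_w-X_{z_0})$$

*for an integer $\kappa\ge1$. Then for every $\eta>0$, with probability at least $1-\eta$, at most $C_\eta\kappa^4$ of the $y_i$ lie between $w$ and $w'$.*

**Proof:** In this proof $E_i$ denotes conditioning on the first $i$ comparisons. Each conditional law is uniform on a convex body. Put

$$D_i=X_w-X_{z_i},\quad W=X_{w'}-X_w,\quad d_i=E_iD_i,\quad j_i=E_i|X_{y_i}-X_{z_i}|,$$

and normalize so that $d_0=1$.

By (1), $D_{i+1}-D_i\ge cj_i$ with conditional probability at least $1/4$. Also $D_i\le12d_i$ with conditional probability at least $11/12$. Since $D_i$ is nondecreasing, for every $B>0$ we have

$$\sum_i\min(D_{i+1}-D_i,B)\,\mathbf 1_{\{D_i\le24B\}}\le25B.$$

Taking expectations gives

$$E\sum_{i:\,d_i<2B}\min(1,j_i/B)\le C.\tag{3}$$

Say that $i$ is in stage $k$ if $2^k\le d_i<2^{k+1}$, with stage 0 including all $d_i<2$. Put $u_k=\eta'2^k/(k+1)^2$. Apply (1) at the first time that $d_i\ge2^k$, and apply the maximal inequality to the martingale $E_iW$. Except with probability $C\eta'$, every $i$ in every stage $k$ then satisfies $D_i\ge u_k$ and $E_iW\le2^\kappa/\eta'$. Choose $\eta'$ with $C\eta'\le\eta/2$.

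Call $i$ a *hit* if these two inequalities hold and $y_i$ lies between $w$ and $w'$. A hit requires $|X_{y_i}-X_{z_i}|\ge u_k$. By Markov's inequality and (3), the stages $k\le\kappa$ contribute $O_\eta(\kappa^3)$ hits in expectation.

Now let $k>\kappa$ and $\theta=2^{-(k-\kappa)/4}$. If $j_i\le\theta2^k$, the second moment bound in (1) shows that a hit has conditional probability at most $C_\eta k^4\theta j_i/2^k$.

Suppose instead that $j_i>\theta2^k$. When $y_i$ wins its comparison, $|X_{y_i}-X_w|\ge D_i$. Hence $E_i|X_{y_i}-X_w|\ge cd_i$ by (1). By (2), a hit has conditional probability at most $C_\eta\theta^2\le C_\eta\theta\min(1,j_i/2^k)$.

By (3), stage $k$ contributes at most $C_\eta k^4\theta$ hits in expectation. The sum over all stages is $O_\eta(\kappa^4)$, and Markov's inequality finishes the proof. ∎

The second estimate controls criteria that stay in the support for an arbitrarily long time. Consider a closing removal of a non-winner $y$. Let $w$ be the top winner at that removal, and let $z$ be the leader just before $y$ was added. The removal is *$M$-remote* if $|X_y-X_z|\ge M|X_y-X_w|$.

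**Lemma 6** *The frequency of $M$-remote removals tends to zero as $M\to\infty$.*

**Proof:** Fix small powers of two $\gamma,\varepsilon$ and a large integer $L$. Let $t$ be the addition of $y$ and $t'$ its removal.

By (1) and Lemma 2, there is an absolute constant $\rho_0\in(0,1)$ such that almost every addition satisfies

$$P_t(X_y<X_z-\rho_0\sigma_t)\ge1/3.$$

Call the addition *tracked* if this holds and $\sigma_t\ge n^{-4}$. Outside a set of frequency at most $\gamma$ we have $|X_y-X_z|\le\sigma_t/\gamma$. With probability $1-o(1)$ no two coordinates of $X$ are within $n^{-3}$, so almost all of the remaining additions are tracked.

At a removal inside a block, the convex set defining $\sigma_{t'}$ is contained in $U_{t'}$. It contains every point of $U_{t'}$ that gives the closing answer. By (1) and Lemma 2, closing removals with $|X_y-X_w|<\gamma\sigma_{t'}$ have frequency at most $C\gamma$. By Markov's inequality and Lemma 2, almost every closing removal satisfies

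$$P_{t'+1}\bigl(|X_y-X_w|>8\sigma_{t'}/\varepsilon\bigr)\le\varepsilon/2.$$

Thus, apart from frequency $C\gamma$, an $M$-remote removal has a tracked addition and satisfies $\sigma_{t'}\le\sigma_t/(\gamma^2M)$. Assign to each tracked addition the $L$ largest powers of two $s\le\rho_0\sigma_t$. If $M$ is large in terms of $\gamma,\varepsilon,L$, then these removals satisfy

$$E_{t'+1}\min(1,|X_y-X_w|/s)\le\varepsilon\tag{4}$$

for all $L$ assigned scales. Only $O(\log n)$ different scales occur. It remains to bound how often (4) can hold.

Fix $s$. The matrix $G$ with entries $(1-|X_x-X_y|/s)_+$ is positive semidefinite, since each entry is the probability of sharing a cell in a randomly shifted grid. The matrices $A_i=\varepsilon I+E_iG$ form a martingale. For $y\notin S$, consider the Schur complement

$$V_i(y\mid S)=\min_{\operatorname{supp}u\subseteq S}(e_y-u)^{\mathsf T}A_i(e_y-u),$$

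where $e_y$ is the unit vector of $y$. Its logarithm is concave in $A_i$, and it does not decrease when $S$ shrinks.

At step $i$, list the criteria in the support of $v_{i-1}$ or $v_i$ in their order of addition, followed by all other criteria. Let $S_y$ be the set listed before $y$. By concavity,

$$\lambda_i(y)=\log V_i(y\mid S_y)-E_i\log V_{i+1}(y\mid S_y)\ge0.$$

The product of the successive Schur complements is $\det A_i$, which lies between $\varepsilon^n$ and $2^n$. Therefore

$$E\sum_{i,y}\lambda_i(y)\le n\log(2/\varepsilon).\tag{5}$$

Follow a tracked addition with assigned scale $s$ through its removal, or through step $T$ if it is never removed. Initially $V_t(y\mid S_y)\ge1/3$, because with probability at least $1/3$ the criterion $y$ is farther than $s$ from the whole support. During its stay $S_y$ only shrinks, and the final value of $V$ is at most 2.

If the removal is inside a block and (4) holds, then $w$ was added before $y$. The choice $u=e_w$ then bounds the final value by $4\varepsilon$. Optional stopping now bounds the probability $p$ of this event, conditional on the past at the addition:

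$$p\log\frac1{2\varepsilon}\le\log6+E_t\sum_{i\text{ in the stay}}\lambda_i(y).$$

Sum over the tracked additions and their scales, and use (5) and $n\log n=O(T)$. For $\varepsilon\le1/4$, the frequency of $M$-remote removals is at most

$$C\gamma+\frac{\log6}{\log(1/(2\varepsilon))}+\frac CL.$$

This can be made arbitrarily small. ∎

### 3.5 Proof of Proposition 1

Let $f(r)$ be the frequency of additions whose criterion is less important than $w_r$. We will derive incompatible upper and lower bounds on $f$.

Fix a large $\ell$. An addition is *modest* if $N_r(t)\le r+\Gamma\sqrt r$ for some power of four $r\in[\sqrt\ell,\ell]$. Let $r(t)$ be the least such $r$. We first show that, for a suitable absolute $\Gamma\ge3$,

$$\text{additions that are not modest have frequency at most }C/\ell.\tag{6}$$

By (F) and Lemma 1, $N_r(t)$ is asymptotically distributed as $\xi_0+\dots+\xi_r$, where the $\xi_i$ are independent and $P(\xi_i=j)=2^{-j-1}$ for $j\ge0$. There are $m=\frac14\log\ell+O(1)$ admissible values of $r$. If the addition is not modest, then

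$$(\Gamma-1)m\le\sum_r\frac{N_r-r-1}{\sqrt r}=\sum_i b_i(\xi_i-1),$$

where $b_i$ is the sum of $r^{-1/2}$ over the admissible $r\ge i$. We have $b_i\le2$ and $\sum b_i^2\le Cm$. The exponential moment with parameter $1/4$ bounds the probability by $\exp(Cm-(\Gamma-1)m/4)$. This proves (6). Fix this $\Gamma$ and the corresponding $c_0$ from Lemma 4.

An addition inside a block is *long* if $\sigma_t\ge\ell^{-2}\mu_t[X_{w_\ell}-X_{w_0}]$. For an addition of $y$ inside a block, (2) gives

$$\mu_t(X_y>X_{w_r})\le C\bigl(\sigma_t/\mu_t[X_{w_r}-X_{w_0}]\bigr)^{1/2}.\tag{7}$$

Given $H$, call a guest of $(t,r(t))$ *late* if it is added after step $t+H$.

**Lemma 7** *For every sufficiently large $\ell$ and every $H$, almost every long modest addition has $P_t$-probability at least $c_0/4$ of being a win with a late guest.*

**Proof:** Put $r=r(t)$, and condition $\mu_t$ on a win. By (1), the mean jump of the leader is at least $c\sigma_t$. The mean distance from $w_0$ to $w_r$ is at most $3\ell^2\sigma_t$.

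By Lemmas 1 and 2, the next $H$ steps are comparisons that satisfy the hypotheses of Lemma 5, with $\kappa=O(\log\ell)$. Take $\eta=c_0/4$. With probability at least $1-c_0/4$, these steps place at most $O(\log^4\ell)<\sqrt r/4$ criteria between $w_0$ and $w_r$.

This event is determined by $Z_t$, so the estimate transfers to $P_t$ with error $o(1)$. Lemma 4 gives at least $\sqrt r/4$ guests with probability at least $c_0$. Finally, a win has probability $1/2+o(1)$. ∎

Lemma 3, applied to the last winner added by step $t+H$, has the following consequence for almost every $t$: all winners added in steps $t,\dots,t+H$ are still in the support when a late guest is added. Moreover, outside a negligible set, one criterion is a guest for at most $\ell$ values of $t$. Indeed, the top winner at its removal must be one of $w_1,\dots,w_\ell$.

**First we show that $f(r)\to0$.** Suppose that the decreasing sequence $f(r)$ has a limit $q>0$. Choose $\ell$ large in terms of $q$, let $H$ be arbitrary, and put $H'=H+\ell+1$.

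The additions with $P_t(X_y>X_{w_{H'}})\ge q/2$ have frequency at least $q/2$. By (7) and Lemma 2, almost all of them satisfy

$$\sigma_t\ge cq^2\mu_t[X_{w_{H'}}-X_{w_0}].$$

They are therefore long. By (6), the modest ones among them have frequency at least $q/4$.

Call a win a *leap* if $X_{w_0}-X_y\ge\rho(X_{w_{H'}}-X_{w_0})$. By (2) and Lemma 2, we can choose a power of two $\rho>0$, independent of $H$, so that almost every one of these additions wins without leaping with probability at most $c_0/8$. By Lemma 7, leaps with a late guest have frequency at least $qc_0/32$.

Fix an integer $m$, divide time into intervals of length $H$, and discard the last $m$ leaps of each interval. For large $H$, the remaining leaps with a late guest have frequency at least $qc_0/64$. Each of them is followed by $m$ further leaps within $H$ steps.

For such a leap $t$, put $W=X_{w_{r(t)}}-X_{w_0}$. Each further leap multiplies the distance from the leader to $w_{r(t)}$ by at least $1+\rho$. A late guest is therefore added at distance at least $((1+\rho)^m-1)W$ from the leader. At its removal it is within $W$ of the top winner.

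Thus $((1+\rho)^m-1)$-remote removals have frequency at least $qc_0/(64\ell)$ for every $m$. This contradicts Lemma 6.

**Next we show that $f(\ell)\le C/\ell$ for large $\ell$.** Let $g$ be the frequency of long modest additions. By (F), except with frequency $e^{-H/8}$, an addition is followed by at least $H/4$ wins in the next $H$ steps. All these winners precede any late guest. Lemma 7 therefore gives

$$gc_0/4\le e^{-H/8}+\ell f(\lceil H/4\rceil-1).$$

Letting $H\to\infty$ yields $g=0$. By (7) and Lemma 2, the additions that are not long contribute at most $C/\ell$ to $f(\ell)$. By (6), so do those that are not modest.

**Finally we count guests.** Fix a large $r$. Wins have frequency at least $1/8$. By Chebyshev's inequality, those with $N_r(t)\le r+\Gamma\sqrt r$ have frequency at least $1/16$. Lemma 4 shows that the expected total number of guests of the pairs $(t,r)$, over the wins satisfying Lemma 3, is at least $(c_0\sqrt r/64-o(1))T$.

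A criterion preceded by $d$ winners when it is added is a guest for at most $\min(d,r)$ of these pairs. Indeed, $w_0$ must be one of the $r$ nearest winners ahead of it, and $w_0$ determines $t$. Consequently

$$\frac{c_0\sqrt r}{64}\le\sum_{i=0}^{r-1}f(i)=O(\log r).$$

This is false for large $r$, and Proposition 1 is proved. ∎

## 4 Summary and open questions

We have considered learners whose consecutive queries must be close in Hamming distance. Changing two coordinates at a time is enough to reach the information bound asymptotically. Changing one coordinate at a time costs a constant factor, even on average and with randomization:

$$1<\liminf_{n\to\infty}\frac{Q_1(n)}{\log n!}\le\limsup_{n\to\infty}\frac{Q_1(n)}{\log n!}\le\frac1{\log\varphi}=1.4404\ldots$$

We have not determined the exact factor, and we do not know whether the limit exists. The lower bound is proved by a limiting argument, so an explicit value of $\delta$ would be of interest. It is also open whether the average and the worst case have the same leading constant.
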